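# On the Statistical and Computational Limits of Model Selection in Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qian and Künsch (1996) proved that penalized Huber deviance selects the optimal regression model consistently when the number $p$ of variables is fixed. Their errors may be asymmetric and heteroscedastic and need not have a density. We determine how large a coefficient must be for selection to remain possible, uniformly over such errors, when $p\le n/(\log n)^3$ grows. For Gaussian regressors with unknown covariance, and for related rotation invariant designs, the threshold is $p^{1/4}/\sqrt n+p/n$ up to logarithmic factors. Penalized deviance with any nonrandom penalty needs the larger signal $\sqrt{p/n}$. The gap is computational. If $n$ is a fixed power of $p$, a polynomial time procedure that improves on $\sqrt{p/n}$ by any power of $p$ yields polynomial time quantum algorithms for worst-case lattice problems. For quantile regression with conditional densities bounded above, and bounded below near the quantile, the threshold is $p^{1/4}/\sqrt n+(p/n)^{3/4}$ up to logarithmic factors, and the same computational barrier holds.

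**Key words and phrases:** model selection, robust regression, quantile regression, signal-to-noise ratio, minimax rate, regularity lemma, continuous learning with errors.

## 1 Introduction

A model selection criterion can find a variable only if its coefficient is large enough compared with the noise. Qian and Künsch (1996) put this signal-to-noise effect, together with robustness and consistency, among the basic issues for a robust criterion. They proved strong consistency for a fixed number of variables under very weak conditions on the errors, and they examined the signal-to-noise effect by simulation. In this paper we ask how small a coefficient can be selected under such conditions when there are many variables, and whether a penalized robust deviance reaches that limit.

We use the following framework. The observations $(x_i^t,y_i)$, $i=1,\dots,n$, are independent copies of $(x^t,y)$, where $x\in\mathbb R^p$ and
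$$y=x^t\beta+r. \tag{1.1}$$
In the *Huber case* we put $\psi(t)=\max\{-1,\min(t,1)\}$. In the *quantile case* we put $\psi(t)=\tau-I(t<0)$ with $0<\tau<1$. In both cases $\rho(t)=\int_0^t\psi$. The scale is fixed and no leverage weights are used. Our conditions are as follows.

**(C.1).** $E[\psi(r)\mid x]=0$ a.s.

**(C.2).** In the Huber case, $P(|r|\le 1/2\mid x)\ge a$ a.s. In the quantile case, $r$ has a conditional density which is at most $M$ everywhere and at least $a$ on $[-1/2,1/2]$.

**(C.3).** $x=\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite, $E\xi\xi^t=I$, and $E\exp\{(v^t\xi)^2/K^2\}\le2$ for all unit vectors $v$.

**(C.4).** For some subspace $V_0$ of dimension at most $\sqrt p$, the law of $\xi$ is invariant under all orthogonal maps that fix $V_0$ pointwise.

In the Huber case, (C.1) is condition (A.3) of Qian and Künsch, and (C.2) is a uniform version of their (A.4). The error law may otherwise depend on $x$ in any way. Neither $\Sigma$ nor $V_0$ is known, so correlated Gaussian regressors with an intercept are covered. We fix $K\ge2$, $M\ge2$ and $0<a\le\min(\tau,1-\tau)/40$, with $\tau=1/2$ in the Huber case. These numerical restrictions matter only for the lower bounds.

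The optimal model is $\alpha_0=\{j:\beta_j\ne0\}$. Put $\sigma_j^2=(\Sigma^{-1})_{jj}$. Let $\mathcal P(\delta)$ be the class of laws satisfying (C.1)–(C.4) with $|\beta_j|\ge\delta\sigma_j$ for all $j\in\alpha_0$. Let $\mathcal P_0(\delta)$ be its subclass with $x\sim N(0,I)$. Three quantities describe the results:
$$h=\sqrt{\frac pn},\qquad \eta=\frac{p^{1/4}}{\sqrt n},\qquad e_n=\begin{cases}h^2&\text{in the Huber case,}\\ h^{3/2}&\text{in the quantile case.}\end{cases} \tag{1.2}$$
Unless stated otherwise, $2\le p\le n/(\log n)^3$ and $n$ is sufficiently large.

We show that the smallest $\delta$ for which $\alpha_0$ can be found uniformly over $\mathcal P(\delta)$ is $\eta+e_n$, up to logarithmic factors. Penalized Huber deviance requires $\delta$ of order $h$. Under a standard assumption of lattice cryptography, no polynomial time procedure improves on $h$ by a power of $p$. For example, in the Huber case with $n=p^2$, the statistical threshold is about $n^{-3/8}$ and the computational one is about $n^{-1/4}$.

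The study of M-estimators with growing dimension goes back to Huber (1973), Portnoy (1985), Mammen (1989) and He and Shao (2000). These papers and their successors give conditions under which one coefficient can be estimated at rate $n^{-1/2}$. He, Pan, Tan and Zhou (2023) allow $p^{8/3}=o(n)$ for smoothed quantile regression with regular conditional densities. Lin, Su, Mou, Ding and Wainwright (2024) reach nearly $p^{3/2}=o(n)$ with the jackknife, for smooth estimating functions that exclude Huber's. Zhou, Venkataramanan and Zou (2026) analyze the Huber estimator under heteroscedasticity when $p$ is proportional to $n$.

Bias corrections rely on smoothness, whereas (C.1) and (C.2) make the population score only Lipschitz. For general Lipschitz functionals the plug-in rate $h$ cannot be improved (Koltchinskii and Li, 2023, Proposition 2.2). Our improvement therefore has to use the regression structure.

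Computational barriers are known for regression with adversarial contamination; see Diakonikolas, Gao, Kane, Pensia and Xie (2026). In our setting every observation follows the model, no sparsity is imposed, and the whole vector $\beta$ is estimated at the parametric rate $h$ by convex minimization. What is hard is deciding whether one given coefficient is zero.

In section 2 we find the threshold of the penalized deviance criteria. In section 3 we construct a procedure that detects smaller signals, and in section 4 we show that it is optimal up to logarithms. Section 5 treats computation. All proofs are in the appendix.

## 2 Penalized Deviance Criteria

The procedures of Qian and Künsch minimize over $\alpha\subset\{1,\dots,p\}$ the criterion
$$\mathrm{Dev}(\alpha)+C(n,\alpha),\qquad \mathrm{Dev}(\alpha)=\min_{b:\,b_j=0,\ j\notin\alpha}\ \sum_{i=1}^n\rho(y_i-x_i^tb). \tag{2.1}$$
Let $\Delta_j$ be the increase in deviance when variable $j$ is dropped from the full model. Comparing each $\Delta_j$ with a penalty, as in Nishii, Bai and Krishnaiah (1988), requires only $p+1$ convex minimizations.

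**Theorem 2.1** *In both cases, for each $\varepsilon>0$ there are constants $R$ and $C_0$ such that $\{j:\Delta_j>C_0p\}=\alpha_0$ with probability at least $1-\varepsilon$, uniformly over $\mathcal P(Rh)$. Condition (C.4) is not needed.*

A penalty of order $p$ per variable is far above the usual $\log n$. The next result shows that it is necessary.

**Theorem 2.2** *Consider the Huber case and let $p\to\infty$. There is a constant $c>0$ such that, for every nonrandom penalty, the probability that (2.1) selects $\alpha_0$ tends to zero along some sequence of laws in $\mathcal P_0(ch)$.*

*If $p/\log n\to\infty$, the robust AIC and BIC and the stochastic complexity criterion (2.12) of Qian and Künsch, with unit weights and scale, fail in this sense even when all nonzero coefficients equal one.*

The cause is the error in the other $p-1$ fitted coefficients. It adds a disturbance of size $h$ to each residual. Under an asymmetric error law this disturbance can move the Huber location by the same order, in a direction that depends on $x$.

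## 3 Selection Based on Approximate Invariance

### 3.1 The Score Map

Suppose that the regressors have been standardized and a preliminary fit has been subtracted, so that $\beta$ lies in a ball $B=\{b:|b|\le Rh\}$. Define
$$D(b)=E\big[x\{\psi(y)-\psi(y-x^tb)\}\big],\qquad \theta=E[x\psi(y)]. \tag{3.1}$$
By (C.1), $D(\beta)=\theta$. The map $D$ can be estimated on $B$ with error about $e_n$, but the vector $\theta$ only with error $h$.

For a subspace $V$, let $\mathcal O(V)$ be the group of orthogonal maps fixing $V$ pointwise. We prove that, however the errors depend on $x$, there is a subspace $V$ of dimension $O(\sqrt p)$ such that
$$D(Ub)\approx UD(b)\qquad\text{for all }U\in\mathcal O(V),\ b\in B.$$
It is then enough to estimate $\theta$ up to a rotation in $\mathcal O(V)$. This means estimating $O(\sqrt p)$ coordinates and one length, which can be done with error $\eta$. Inverting $D$ recovers $\beta$ up to the same rotation, and the rotation does not affect coordinates in $V$.

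The subspace comes from the weak regularity argument of Frieze and Kannan (1999), in the Hilbert space form of Lovász and Szegedy (2007). The rate $\eta$ is familiar from the estimation of a Euclidean norm; see Collier, Comminges and Tsybakov (2017).

### 3.2 The Estimator

Fix $j$ and split the sample into five blocks of equal size, discarding any remainder.

1. From block 1 compute the second moment matrix $\hat\Sigma$. Replace $x$ by $\hat\Sigma^{-1/2}x$, and let $v_0$ be the $j$-th column of $\hat\Sigma^{-1/2}$.

2. From block 2 compute an M-estimator $\tilde\beta$ in the full model. Replace $y$ by $y-x^t\tilde\beta$. Let $B=\{|b|\le Rh\}$ with $R$ a large constant.

3. From block 3 compute the sample version $D_n$ of $D$. Among subspaces containing $v_0$ and of dimension at most $4\sqrt p$, let $\hat V$ minimize
$$\operatorname{def}(V)=\sup_{U\in\mathcal O(V),\,b\in B}|D_n(Ub)-UD_n(b)|.$$

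4. Let $Y$ and $Y'$ be the averages of $x\psi(y)$ in blocks 4 and 5, and let $\Pi$ be the projection on $\hat V$. Choose any unit vector $v_1\perp\hat V$ and put
$$\hat t=\{Y^t(I-\Pi)Y'\}_+^{1/2},\qquad \hat\theta=\Pi Y+\hat t\,v_1 .$$
If $\hat V=\mathbb R^p$, put $\hat\theta=Y$.

5. Let $\hat b$ minimize $|D_n(b)-\hat\theta|$ over $B$, and return $\hat\beta_j=v_0^t(\tilde\beta+\hat b)$.

The minima in steps 3 and 5 need only be attained to within $1/n$. These problems are semialgebraic, so the choices can be made measurably. If $\hat\Sigma$ is singular, return zero.

### 3.3 Asymptotic Properties

**Theorem 3.1** *Assume (C.1)–(C.4) and $2\le p\le40n/(\log n)^2$. For each $\varepsilon>0$ there are $R$ and $C$, depending only on $\varepsilon,a,M,K$, such that for large $n$ and every $j$,*
$$P\big\{|\hat\beta_j-\beta_j|>C\sigma_j(\eta+e_n\sqrt{\log n})\big\}\le\varepsilon .$$

**Corollary 3.1** *Let $\delta=C\{\eta(\log n)^{1/2}+e_n(\log n)^{3/2}\}$ with $C$ sufficiently large. There is a procedure $\hat\alpha$ with $P(\hat\alpha\ne\alpha_0)\le n^{-2}$ uniformly over $\mathcal P(\delta)$. In particular, it is strongly consistent along every sequence of laws in these classes.*

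## 4 A Lower Bound for All Procedures

Both terms in the rate are necessary, even when the design distribution is known.

**Theorem 4.1** *Let $\delta=c\{\eta(\log n)^{-1/2}+e_n(\log n)^{-2}\}$ with $c>0$ sufficiently small. In both cases, every procedure $\hat\alpha$ satisfies*
$$\sup_{\mathcal P_0(\delta)}P(\hat\alpha\ne\alpha_0)\ge1/3 .$$
*Likewise, every estimator of $\beta_1$ has error at least $\delta/2$ with probability at least $1/3$ under some law in $\mathcal P_0(\delta)$.*

Thus $\eta+e_n$ is, up to logarithms, both the selection threshold and the minimax rate for one coefficient. The rate $n^{-1/2}$ is lost as soon as $p/(\log n)^2\to\infty$. The first term is obtained by the second moment method, as in signal detection (Ingster, Tsybakov and Verzelen, 2010).

Qian and Künsch also assume that the errors have no atoms and that $E(r\mid x)=0$. Adding these assumptions changes none of our lower bounds. Our constructions have densities, bounded conditional means, and mass bounded away from zero in both tails where $\psi$ is constant. Moving mass $n^{-3}$ further out in one tail makes the mean zero and preserves (C.1) and (C.2). It changes the law of the sample by $o(1)$ in total variation.

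## 5 The Cost of Computation

Step 3 of our estimator is an exhaustive search. We now show that no efficient substitute should be expected.

In the *continuous learning with errors* problem (CLWE) in dimension $q$, one observes independent pairs $(\xi_i,\vartheta_i)$ with $\xi_i\sim N(0,I_q)$. Under the null hypothesis, $\vartheta_i$ is uniform on $[0,2\pi)$ and independent of $\xi_i$. Under the alternative,
$$\vartheta_i=\Gamma\,\xi_i^tv+\varepsilon_i \pmod{2\pi},\qquad \Gamma=2\sqrt{2\pi q},\quad \varepsilon_i\sim N(0,\pi/2), \tag{5.1}$$
where the noise is independent and $v$ is a uniformly random unit vector common to all pairs.

After rescaling, this is the problem of Bruna, Regev, Song and Tang (2021) with frequency $2\sqrt q$ and noise width $1/2$. They prove that a polynomial time algorithm distinguishing the two hypotheses gives polynomial time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors. It is a standard assumption that no such algorithms exist. As is usual for these reductions, we allow exact real arithmetic and sampling.

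**Theorem 5.1** *Fix $0<\varepsilon\le1$ and a rational $A>1$, and let $n=\lceil p^A\rceil$. In either case, suppose that a randomized polynomial time procedure selects $\alpha_0$ with probability at least $3/4$, uniformly over $\mathcal P_0(p^{-\varepsilon}h)$, for all large $p$. Then CLWE can be solved in polynomial time.*

Under the lattice assumption, the deviance rule of Theorem 2.1 therefore has the best exponent available in polynomial time. The statistical threshold is smaller by a power of $p$ for every $A>1$.

The proof hides an oscillation in the error density, with a phase determined by the nuisance coefficients. Hiding structure along an unknown Gaussian direction goes back to Diakonikolas, Kane and Stewart (2017), and Diakonikolas, Kane and Ren (2023) use CLWE for agnostic learning. The added difficulty here is that (C.1) forces the data to carry information about the hidden direction, and the reduction must simulate that information. We do so by splitting a Gaussian posterior. A similar device is used in cryptography for secrets with noisy hints (Kim, Lee, Seo and Song, 2023).

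## 6 Conclusion

Under error conditions as weak as those of Qian and Künsch, model selection with Gaussian regressors has two signal thresholds. In the Huber case the data identify the optimal model down to about $p^{1/4}/\sqrt n+p/n$. Penalized deviance stops at $\sqrt{p/n}$, and improving its exponent in polynomial time is at least as hard as CLWE.

These are worst-case statements, and they do not describe smooth or symmetric error laws. We have not determined the logarithmic factors. We also do not know whether Theorem 3.1 holds without (C.4).

## Appendix: Proofs

Constants $c,C$ may depend on $a,M,K,\tau$ and on a fixed error probability. We use the following bound (Vershynin, 2012, Theorem 5.39). Under (C.3), if $h+t\le1$, then
$$\Big\|n^{-1}\sum_i\xi_i\xi_i^t-I\Big\|\le C(h+t)\quad\text{with probability at least }1-2e^{-nt^2}. \tag{a.1}$$

Put $m_x(t)=-E[\psi(r-t)\mid x]$. Then $m_x(0)=0$ and $m_x$ is absolutely continuous. Its derivative is $P(|r-t|<1\mid x)$ in the Huber case and the conditional density in the quantile case. Hence
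$$0\le m_x'\le M,\qquad m_x'(t)\ge a\quad\text{for }|t|<1/2. \tag{a.2}$$
In the first three lemmas we need only that $h\log n$ is bounded.

**Lemma A.1** *Assume (C.1)–(C.3). Let $G_n(b)=n^{-1}\sum_i\{\rho(r_i-\xi_i^tb)-\rho(r_i)\}$ and $R=64/(a\varepsilon)$. With probability at least $1-\varepsilon$,*
$$G_n(b)\ge-\frac{aR^2h^2}{16}\ \text{ for }|b|\le Rh,\qquad G_n(b)\ge\frac{3aR^2h^2}{16}\ \text{ for }|b|\ge Rh .$$
*On this event every minimizer of $G_n$ has norm less than $Rh$.*

**Proof:** By (a.2) and the bounded fourth moments of $\xi$, for $|b|\le c$,
$$EG_n(b)\ge\tfrac a2E[(\xi^tb)^2I(|\xi^tb|<1/2)]\ge a|b|^2/4 .$$
Since $\rho$ is 1-Lipschitz, symmetrization and contraction give $E\sup_{|b|\le Rh}|G_n-EG_n|\le4Rh^2$. By Markov's inequality the supremum is at most $aR^2h^2/16$ with probability at least $1-\varepsilon$. This proves the claims in the ball and on its boundary. Convexity and $G_n(0)=0$ give the claim outside. □

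The next lemma is the source of the approximate invariance.

**Lemma A.2** *Let $\xi$ satisfy (C.3) and (C.4). Let $g$ be measurable with $|g|\le M$, and put*
$$H(b)=E\Big[\xi\int_0^{\xi^tb}g(\xi,t)\,dt\Big].$$
*For every $\nu>0$ there is a subspace $V$ of dimension at most $3\sqrt p$ such that*
$$|H(Ub)-UH(b)|\le C\nu p^{-1/4}\qquad\text{for all }|b|\le\nu,\ U\in\mathcal O(V).$$

**Proof:** Use the inner product $\langle f_1,f_2\rangle=E\int f_1(\xi,t)f_2(\xi,t)(1+t^2/\nu^2)^{-1}dt$. For $|v|=1$ and $|b|\le\nu$ define
$$\Phi_{v,b}(\xi,t)=(v^t\xi)\{I(t<\xi^tb)-I(t<0)\}(1+t^2/\nu^2).$$
Then $v^tH(b)=\langle g,\Phi_{v,b}\rangle$ and $\|g\|^2\le\pi M^2\nu$. Also
$$\|\Phi_{v,b}\|^2=E\big[(v^t\xi)^2\{|\xi^tb|+|\xi^tb|^3/(3\nu^2)\}\big]\le C_1\nu .$$

We build a list of functions $\Phi_{v_i,b_i}$, starting from the empty list. Let $g^*$ be the projection of $g$ on the span of the current list. If some $(v,b)$ satisfies
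$$|\langle g-g^*,\Phi_{v,b}\rangle|>\|g\|(C_1\nu)^{1/2}p^{-1/4},$$
add $\Phi_{v,b}$ to the list. Each addition increases $\|g^*\|^2$ by more than $\|g\|^2/\sqrt p$. The process therefore stops after fewer than $\sqrt p$ additions, and then
$$|v^tH(b)-\langle g^*,\Phi_{v,b}\rangle|\le C\nu p^{-1/4}\quad\text{for all }v,b. \tag{a.3}$$

Let $V$ be spanned by $V_0$ and the listed $v_i$ and $b_i$. For $U\in\mathcal O(V)$ we have $g^*(U\xi,t)=g^*(\xi,t)$, and $U\xi$ has the law of $\xi$. Hence $\langle g^*,\Phi_{Uv,Ub}\rangle=\langle g^*,\Phi_{v,b}\rangle$. Apply (a.3) to $(v,b)$ and to $(Uv,Ub)$, and take the supremum over $v$. □

**Lemma A.3** *Let $x=S\xi$ with $\|S\|\le2$ and $\xi$ as in (C.3). In the quantile case let $y$ have a conditional density bounded by $M$. For fixed $R$ there is $C$ such that, with probability tending uniformly to one,*
$$\sup_{|b|\le Rh}|D_n(b)-D(b)|\le Ce_n\sqrt{\log n}.$$

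**Proof:** Put $X_{v,b}=(v^tx)\{\psi(y)-\psi(y-x^tb)\}$ for $|v|=1$. For integers $k\ge2$, in the Huber and quantile cases respectively,
$$E|X_{v,b}|^k\le E[|v^tx|^k|x^tb|^k]\le k!(Ch)^k,\qquad E|X_{v,b}|^k\le ME[|v^tx|^k|x^tb|]\le k!\,C^kh .$$

Let $v$ range over a $1/2$-net of the sphere and $b'$ over an $hn^{-2}$-net of the ball. There are at most $(Cn^2)^p$ pairs. By Bernstein's inequality and a union bound, with probability tending to one all the centered sample means are bounded by
$$Ch\{h\sqrt{\log n}+h^2\log n\}\qquad\text{and}\qquad C\{h^{3/2}\sqrt{\log n}+h^2\log n\},$$
respectively. Both are $O(e_n\sqrt{\log n})$.

Now let $|b-b'|\le hn^{-2}$. In the Huber case $|X_{v,b}-X_{v,b'}|\le hn^{-2}|x|^2$, whose mean and sample mean are negligible by Markov's inequality. In the quantile case,
$$|X_{v,b}-X_{v,b'}|\le|v^tx|\,I(|y-x^tb'|\le hn^{-2}|x|).$$
This envelope has mean $O(h^2)$ and satisfies the same moment bound as $X_{v,b'}$, so it can be included in the union bound. Finally, the norm of a vector is at most twice its largest inner product with a point of the $1/2$-net. □

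**Proof of Theorem 2.1:** Work on the event of Lemma A.1. If $\beta_j=0$, then $\Delta_j\le-n\min G_n\le aR^2p/16$.

If $|\beta_j|\ge Rh\sigma_j$, every vector $\beta'$ with $\beta'_j=0$ satisfies $|\Sigma^{1/2}(\beta'-\beta)|\ge Rh$ by the Cauchy–Schwarz inequality. Hence $\Delta_j\ge3aR^2p/16$. Take $C_0=aR^2/8$. □

**Proof of Theorem 3.1:** Each of the finitely many events used below has probability as close to one as desired when the constants are large. Write $\bar\delta=\eta+e_n\sqrt{\log n}$.

By (a.1), the singular values of $\hat\Sigma^{-1/2}\Sigma^{1/2}$ are $1+O(h)$. By polar decomposition, after step 1 we can write $x=S\xi$, where $S$ is symmetric, $\|S-I\|\le Ch$, and $\xi$ is a rotation of the original vector. This $\xi$ still satisfies (C.3) and (C.4). Also $|v_0|\le2\sigma_j$.

By Lemma A.1, the coefficient vector after step 2 lies in $B$. We call it $\beta$ again and condition on blocks 1 and 2. The estimation error is $v_0^t(\hat b-\beta)$.

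We have
$$D(b)=E\Big[x\int_0^{x^tb}m_x'(t-x^t\beta)\,dt\Big].$$
For $b,b'\in B$, the event that $|x^t(b-\beta)|\ge1/2$ or $|x^t(b'-\beta)|\ge1/2$ has probability $O(h^2)$. So (a.2) and the bounded fourth moments give $(b-b')^t\{D(b)-D(b')\}\ge a|b-b'|^2/2$. Therefore
$$|b-b'|\le(2/a)|D(b)-D(b')|\qquad(b,b'\in B). \tag{a.4}$$

Apply Lemma A.2 with $g(\xi,t)=m_x'(t-x^t\beta)$ and $\nu=Rh$. Since $D(b)=SH(Sb)$, $H(0)=0$ and $H$ is $M$-Lipschitz, we have $|D-H|\le Ch^2$ on $B$. Add $v_0$ to the subspace given by the lemma. As $hp^{-1/4}=\eta$, Lemma A.3 shows that the resulting subspace has defect at most $C\bar\delta$. Hence
$$\operatorname{def}(\hat V)\le C\bar\delta. \tag{a.5}$$

Condition also on block 3. The vectors $Y,Y'$ are independent, with mean $\theta$ and covariance at most $CI/n$. Thus $E|\Pi(Y-\theta)|^2\le C\sqrt p/n=C\eta^2$.

Put $t=|(I-\Pi)\theta|$. The statistic $Y^t(I-\Pi)Y'$ has mean $t^2$ and variance at most $C(t^2/n+p/n^2)$. By Chebyshev's inequality we may assume
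$$|\hat t^2-t^2|\le C(t/\sqrt n+\eta^2).$$
If $t\ge\eta$, divide by $t$. If $t<\eta$, use $|\hat t-t|^2\le|\hat t^2-t^2|$. In both cases $|\hat t-t|\le C\eta$.

Choose $U\in\mathcal O(\hat V)$ with $U(I-\Pi)\theta=tv_1$, taking $U=I$ if $\hat V=\mathbb R^p$. Then $|\hat\theta-U\theta|\le C\eta$ and $U\beta\in B$. From (a.5), Lemma A.3 and $\theta=D(\beta)$,
$$|D_n(U\beta)-\hat\theta|\le\operatorname{def}(\hat V)+|D_n(\beta)-D(\beta)|+|U\theta-\hat\theta|\le C\bar\delta .$$
By step 5, also $|D_n(\hat b)-\hat\theta|\le C\bar\delta$. Lemma A.3 and (a.4) now give $|\hat b-U\beta|\le C\bar\delta$. Since $v_0\in\hat V$, we have $v_0^tU\beta=v_0^t\beta$, and the theorem follows. □

**Proof of Corollary 3.1:** Split the sample into $\lceil32\log n\rceil$ equal groups. Theorem 3.1 applies to each group with $\varepsilon=1/4$. For each $j$ take the median of the group estimates. By Hoeffding's inequality, its error exceeds $\delta\sigma_j/4$ with probability at most $n^{-4}$.

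Let $\hat\sigma_j^2=(\hat\Sigma^{-1})_{jj}$, computed from the whole sample. By (a.1), all ratios $\hat\sigma_j/\sigma_j$ lie in $[0.9,1.1]$, except with probability $2e^{-cn}$. Select $j$ when the median exceeds $\delta\hat\sigma_j/2$ in absolute value. A union bound and the Borel–Cantelli lemma finish the proof. □

**Notation for the lower bounds.** From now on $x=(z,w^t)^t\sim N(0,I)$, with $w\in\mathbb R^d$ and $d=p-1$. Put $L=4\sqrt{\log n}$. A bar denotes clipping to $[-L,L]$, and $Z$ denotes a standard normal variable, so that $P(|Z|>L)\le2n^{-8}$.

Let $k=\min(\tau,1-\tau)/10$. Let the density $f_0$ equal $k$ on $[-5,5]$, $\tau-5k$ on $[-6,-5)$, and $1-\tau-5k$ on $(5,6]$. Then
$$-\int\psi(y-\mu)f_0(y)\,dy=k_0\mu\qquad(|\mu|\le4), \tag{a.6}$$
where $k_0=2k$ in the Huber case and $k_0=k$ in the quantile case.

For $0<\nu\le1$ define $u$ and $\Lambda$ by
$$\begin{aligned}&\text{Huber case:}&&u=\nu^{-1}I_{[1,1+\nu]}-I_{[4,5]},&&\Lambda(\mu)=\textstyle\int_0^1(\mu-\nu t)_+\,dt,\\ &\text{quantile case:}&&u=I_{[0,1]}-I_{[4,5]},&&\Lambda(\mu)=\mu_+ .\end{aligned}$$
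In both cases $\int u=0$ and $(\mu-\nu)_+\le\Lambda(\mu)\le\mu_+$. Direct integration gives
$$-\int\psi(y-\mu)u(\varsigma y)\,dy=\varsigma\Lambda(\varsigma\mu)\qquad(\varsigma=\pm1,\ |\mu|\le1). \tag{a.7}$$

**Proof of Theorem 2.2:** Under the first law, let $\beta=(0,1,\dots,1)^t$, and let $r$ have conditional density $f_0(r)+ku(r\operatorname{sgn}z)$ with $\nu=h^2$. Conditions (C.1) and (C.2) hold.

Center the coefficients at $\beta$, so that $y$ is replaced by $r$ in (3.1). Then $\nabla G_n(b)=D_n(b)-Y$, where $Y=n^{-1}\sum_i x_i\psi(r_i)$. Let $\tilde b$ minimize $G_n$ subject to $b_1=0$. Lemma A.1, applied to the regressors $w$, gives $|\tilde b|=O_P(h)$.

Given the pairs $(z_i,r_i)$, the last $d$ coordinates of $Y$ are independent centered normals with variance $n^{-2}\sum_i\psi^2(r_i)$. Their norm is therefore at least $ch$ with probability tending to one. They equal the corresponding coordinates of $D_n(\tilde b)$, and $|D_n(b)|\le2|b|$ for all $b$ by (a.1). Thus $|\tilde b|\ge ch/2$ with probability tending to one.

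For $b_1=0$ and $|b|=O(h)$, (a.6) and (a.7) give
$$D(b)_1=k\,E|z|\,E\Lambda(|b|Z)+O(h^2)\ge c|b|-O(h^2).$$
Also $Y_1=O_P(n^{-1/2})=o_P(h)$, and $D_n(\tilde b)-D(\tilde b)=o_P(h)$ by Lemma A.3. So the first coordinate of $\nabla G_n(\tilde b)$ is at least a constant times $h$. Since $\psi$ is 1-Lipschitz, a gradient step in that coordinate shows that, for some $c_1>0$,
$$P(\Delta_1\ge c_1p)\to1. \tag{a.8}$$

Under the second law, let $\beta=(c_2h,1,\dots,1)^t$, and let $r\sim f_0$ be independent of $x$. Let $\hat\beta$ be the full-model minimizer nearest to $\beta$. Then $\hat\beta-\beta$ is spherically distributed with norm $O_P(h)$, so $\hat\beta_1=c_2h+o_P(h)$. Setting this coordinate to zero gives
$$\Delta_1\le\tfrac12\hat\beta_1^2\sum_i z_i^2=\{c_2^2/2+o_P(1)\}p .$$
Choose $c_2^2<c_1$. If the penalty for adding variable 1 to all the others is less than $c_1p$, the optimal model loses under the first law. Otherwise it loses under the second.

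For the last assertion use the first law. The penalty difference for the robust AIC and BIC is $O(\log n)$. The stochastic complexity penalty is a constant times $|\alpha|$ plus
$$\tfrac12\log\det(X_\alpha^tX_\alpha)+\sum_{j\in\alpha}\log(|\hat\beta_{\alpha j}|+n^{-1/4}),$$
where $X_\alpha$ is the design matrix of model $\alpha$. Adding variable 1 multiplies the determinant by at most $\sum_i z_i^2$. Both fits are within $O_P(h)$ of $\beta$, so the sum increases by at most $O_P(\sqrt p\,h)$. The total increase is at most $o_P(p)$, and (a.8) applies. □

Two conventions simplify the remaining proofs.

* We call a law *admissible* for a coefficient vector if it is within $O(n^{-2})$ in total variation of a law with the same design that satisfies (C.1) and (C.2) for that vector. Samples of size $n$ from the two laws differ by $o(1)$ in total variation.
* We use coefficient vectors $(0,\gamma)$ and $(\delta,\gamma)$ with $|\gamma|\le1/2$ and $\delta\le1/2$. Adding the sum of the components of $w$ to $y$ puts the corresponding laws in $\mathcal P_0(\delta)$. A selection procedure then gives a test of $\beta_1=0$ against $\beta_1=\delta$.

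It follows that Theorem 4.1 holds at a level $\delta$ if there are mixtures of admissible samples under the two hypotheses at total variation distance at most $1/4+o(1)$.

**Proof of Theorem 4.1, first term:** Put $\nu=c_3\eta$ and $\delta=c_4\nu/L$, with small constants $c_3,c_4$. Let $\varsigma=-\operatorname{sgn}z$ and
$$\theta_z=\frac{k_0\delta|\bar z|}{E_Z\Lambda(\nu\bar Z-\delta|\bar z|)},\qquad f_z(y)=f_0(y)+\theta_zu(\varsigma y).$$
The denominator is at least $\nu E(\bar Z-2)_+\ge c\nu$. Hence $0\le\theta_z\le k/2$ for small $c_4$. The null law has conditional density $f_z$ and satisfies (C.1) and (C.2) with $\beta=0$.

Put $m_z(\mu)=k_0\mu+\theta_z\varsigma\Lambda(\varsigma\mu)$. By (a.6) and (a.7), this equals $-\int\psi(y-\mu)f_z(y)\,dy$ for $|\mu|\le1$. The choice of $\theta_z$ and the symmetry of $\bar Z$ give
$$E_Z\,m_z(\delta\bar z+\nu\bar Z)=0\quad\text{for every }z\ne0. \tag{a.9}$$

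Let $\gamma$ be uniform on $\{\pm\nu/\sqrt d\}^d$. Put $G_\gamma=w^t\gamma/\nu$ and $\lambda_\gamma(x)=m_z(\delta\bar z+\nu\bar G_\gamma)$. The alternative has conditional density
$$f_z(y)+\lambda_\gamma(x)T(y),\qquad T=\frac{I_{[3,4]}-I_{[-4,-3]}}{\psi(\infty)-\psi(-\infty)} .$$
This is a density because $|\lambda_\gamma|\le C\nu L\to0$.

We have $\int\psi(y-\mu)T(y)\,dy=1$ for $|\mu|\le1$. So (C.1) and (C.2) hold for $(\delta,\gamma)$ whenever $|z|\le L$ and $|G_\gamma|\le L$. For the other $x$, replace the error law by $f_0$. This shows that the alternative is admissible.

By (a.9), $\lambda_\gamma$ is centered given $z$, and $E\lambda_\gamma^2\le C\nu^2$. The variables $G_\gamma,G_{\gamma'}$ are standard normal with correlation $\varrho=\gamma^t\gamma'/\nu^2$. Expanding in Hermite polynomials given $z$, we get $|E\lambda_\gamma\lambda_{\gamma'}|\le C\nu^2|\varrho|$.

Since $f_z=k$ almost everywhere on the support of $T$, the $\chi^2$ divergence of the mixture from the null satisfies
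$$1+\chi^2=E_{\gamma,\gamma'}\Big(1+k^{-1}E[\lambda_\gamma\lambda_{\gamma'}]\int T^2\Big)^n\le E\exp(Cc_3^2\sqrt p\,|\varrho|).$$
Here $\varrho$ is an average of $d$ independent signs. The right side tends to one as $c_3\to0$, uniformly in $p\ge2$. So the total variation distance is at most $1/4$ for small $c_3$. □

**The hidden oscillation.** One construction gives both the second term of Theorem 4.1 and Theorem 5.1. In it $p\to\infty$.

In the quantile case put $\kappa=0$, $f_1=f_0$, $F=k$ and $k_1=k$. In the Huber case put $\kappa=1$, let $f_1$ be uniform on $\{y:\big||y|-1\big|\le4h\}$, and put $F=1/(16h)$ and $k_1=1/2$. In both cases $f_1=F$ on $[\kappa-4h,\kappa+4h]$, and
$$-\int\psi(y-\mu)f_1(y)\,dy=k_1\mu\qquad(|\mu|\le3h). \tag{a.10}$$

Fix a twice continuously differentiable, piecewise polynomial function $W$ that equals one on $[-3,3]$ and vanishes outside $[-4,4]$. For $\omega\ge1/h$ define
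$$\Psi(y)=\frac{d^{\kappa+1}}{dy^{\kappa+1}}\Big\{e^{\mathrm i\omega(y-\kappa)}W\Big(\frac{y-\kappa}h\Big)\Big\}.$$
Then $\int\Psi=0$ and $|\Psi|\le C\omega^{\kappa+1}$. Integration by parts gives
$$\int\psi(y-\mu)\Psi(y)\,dy=-e^{\mathrm i\omega\mu}\qquad(|\mu|\le3h). \tag{a.11}$$

Put $k_2=k_0+k_1$ and $\lambda=k_2/k_0$. For complex $\zeta$ with $|\zeta|\le3$ let
$$f(y\mid z,\zeta)=f_1(y)-k_2\delta\bar z\operatorname{Re}\{\zeta e^{-\mathrm i\omega\delta z}\Psi(y)\}. \tag{a.12}$$
We impose, with a small constant $c_0$,
$$\omega h\ge1,\qquad\delta L\le h,\qquad\delta L\omega^{\kappa+1}\le c_0F. \tag{a.13}$$
Then (a.12) is a density bounded by $2f_1$.

Define laws $Q_\gamma$ and $P_\gamma$ as follows. Draw $x\sim N(0,I)$, and independently choose one of two types with equal probability.

* For type 0, under both laws, $y=\lambda w^t\gamma+Z/L+r_0$, with independent $Z\sim N(0,1)$ and $r_0\sim f_0$.
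* For type 1, $y$ has density $f_1$ under $Q_\gamma$, and density $f(\cdot\mid z,e^{-\mathrm i\omega w^t\gamma})$ under $P_\gamma$.

**Lemma A.4** *If (a.13) holds and $|\gamma|\le2h/L$, then $Q_\gamma$ is admissible for $(0,\gamma)$ and $P_\gamma$ is admissible for $(\delta,\gamma)$.*

**Proof:** Outside a set of probability $O(n^{-8})$ we have $|z|\le L$ and $|w^t\gamma|\le2h$. On the exceptional set replace the error law by $f_0$.

For the other $x$, put $\mu=w^t\gamma+\delta z$, so that $|\mu|\le3h$. Under $P_\gamma$, the conditional mean of $\psi(y-\mu)$ for type 0 is $-k_0(\mu-\lambda w^t\gamma)+O(n^{-8})$, by (a.6). For type 1 it is $-k_1\mu+k_2\delta z$, by (a.10) and (a.11). The main terms cancel.

The remainder is removed by mixing in, with probability $O(n^{-8})$, a uniform law on $[5,6]$ or on $[-6,-5]$. Type 0 supplies density at least $k/4\ge a$ on $[\mu-1/2,\mu+1/2]$. In the quantile case the whole density is at most $2$. Thus (C.1) and (C.2) hold. The argument for $Q_\gamma$ is the case $\delta=0$. □

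Give $\gamma$ the prior $N(0,I/(nL^2))$, so that $|\gamma|\le2h/L$ with probability tending to one. Let $\bar Q$ and $\bar P$ be the resulting mixtures of $Q_\gamma^n$ and $P_\gamma^n$. Let $\mathcal D$ record the types of all observations and, for each observation of type 0, the values of $x$, $\lambda w^t\gamma+Z/L$ and $r_0$. Put
$$s^2=\{nL^2(1+4\lambda^2)\}^{-1},\qquad\text{so that}\quad s\sqrt d\asymp h/L .$$

**Lemma A.5** *Up to $o(1)$ in total variation, $\bar Q$ and $\bar P$ can be generated as follows. Draw $(\mathcal D,\gamma_1)$ from a law which is the same for both and can be sampled in polynomial time. Independently draw $\gamma_2\sim N(0,s^2I)$. Then draw the type 1 observations with $\gamma=\gamma_1+\gamma_2$.*

**Proof:** Generate $\mathcal D$ using an auxiliary draw from the prior, and discard that draw. The posterior of $\gamma$ given $\mathcal D$ is an explicit normal law $N(m,\Omega)$, with
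$$\Omega^{-1}=nL^2I+\lambda^2L^2\sum_{\text{type }0}w_iw_i^t .$$
By (a.1), with probability tending to one the sum is at most $4nI$, so that $\Omega\ge s^2I$. On this event draw $\gamma_1\sim N(m,\Omega-s^2I)$. Then $\gamma_1+\gamma_2$ has the posterior law. Given $\gamma$ and the types, the type 1 observations are independent of $\mathcal D$. □

**Proof of Theorem 4.1, second term:** If $p\le\sqrt n$, then $e_n\le\eta$ and the first term suffices. Otherwise take
$$\omega=\frac{2L}{s\sqrt d}\asymp\frac{L^2}h,\qquad\delta=\frac{c_5e_n}{L^4}.$$
Condition (a.13) holds for large $n$. For small $c_5$, in both cases,
$$J_0:=\frac{k_2^2\delta^2}F\int|\Psi|^2\le\frac{C\delta^2\omega^{2\kappa+2}h}F\le\frac d{4n}.$$

Use Lemma A.5 and condition on $(\mathcal D,\gamma_1)$. There remain $n_1\le n$ observations of type 1, whose null law does not depend on $\gamma$. Let $\gamma,\gamma'$ be two conditionally independent copies. Under the null, the product of their one-observation likelihood ratios has mean $1+J(\gamma,\gamma')$, where
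$$|J(\gamma,\gamma')|\le\tfrac12J_0\big\{e^{-\omega^2|\gamma-\gamma'|^2/2}+e^{-\omega^2|\gamma+\gamma'|^2/2}\big\}.$$
To see this, write the real parts in (a.12) as half sums of conjugates, integrate over $w$ first, and use $E\bar z^2\le1$.

Each of $\gamma\pm\gamma'$ is normal with covariance $2s^2I$. Bounding its density by its maximum, and the volume of a ball of radius $t$ by $(2\pi et^2/d)^{d/2}$, gives
$$P(|\gamma\pm\gamma'|\le s\sqrt d/2)\le(e/8)^{d/2}\le e^{-d/2}.$$
Outside these two events, $|J|\le J_0n^{-8}$. Always $|J|\le J_0$. The conditional $\chi^2$ divergence therefore satisfies
$$1+\chi^2=E(1+J)^{n_1}\le\exp(dn^{-8})+2e^{-d/2}e^{d/4}\to1 .$$
So the total variation distance between $\bar P$ and $\bar Q$ tends to zero, and Lemma A.4 gives the bound at this $\delta$. Taking the larger of the two signal levels proves the theorem. □

**Proof of Theorem 5.1:** Given a CLWE instance of dimension $q$, put $p=q^{\lceil2/\varepsilon\rceil}$, $n=\lceil p^A\rceil$ and
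$$\delta=p^{-\varepsilon}h,\qquad\omega=\frac{2\Gamma}{s\sqrt d}\asymp\frac{L\sqrt q}h .$$
Both $p$ and $n$ are polynomial in $q$. In both cases $\delta L\omega^{\kappa+1}/F\le Cp^{-\varepsilon}qL^3\to0$, and (a.13) holds. We produce a regression sample as follows.

1. Draw $(\mathcal D,\gamma_1)$ as in Lemma A.5. This supplies the type 0 observations.

2. Draw $R_0$ with the law of the length of an $N(0,s^2I_d)$ vector. With probability tending to one, $\omega R_0\ge\Gamma$. If not, stop with an arbitrary answer. Put $t=(\omega^2R_0^2-\Gamma^2)^{1/2}$, and draw a Haar orthogonal $d\times d$ matrix $O$.

3. For each type 1 index $i$, take a fresh pair $(\xi_i,\vartheta_i)$. Extend $\xi_i$ to $\tilde\xi_i\in\mathbb R^d$ with independent standard normals, and put
$$w_i=O\tilde\xi_i,\qquad\zeta_i=e^{\pi/4}\exp\{-\mathrm i(\vartheta_i+t\tilde\xi_{i,q+1}+\omega w_i^t\gamma_1)\}.$$

4. Draw $z_i\sim N(0,1)$, and draw $y_i$ from $f(\cdot\mid z_i,\zeta_i)$.

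Since $|\zeta_i|=e^{\pi/4}<3$, the density in step 4 is at most $2f_1$. It can be sampled by rejection. Stopping after $n$ trials per observation causes failure with probability $o(1)$.

The density (a.12) is affine in $\zeta$. Hence, given the draws in steps 1 and 2 and the secret, the law of $y_i$ given $x_i$ depends on $\zeta_i$ only through its conditional mean.

Under the CLWE null hypothesis this mean is zero. So $y_i$ has density $f_1$, and the sample has law $\bar Q$ up to $o(1)$.

Under the alternative (5.1), define
$$\gamma_2=\omega^{-1}O(\Gamma v^t,t,0,\dots,0)^t .$$
This vector has length $R_0$ and a uniform direction, and it is independent of $(\mathcal D,\gamma_1)$. Apart from the stopping event, it therefore has law $N(0,s^2I)$. Because $Ee^{-\mathrm i\varepsilon_i}=e^{-\pi/4}$, the conditional mean of $\zeta_i$ is
$$\exp\{-\mathrm i\omega w_i^t(\gamma_1+\gamma_2)\}.$$
By Lemma A.5, the sample has law $\bar P$ up to $o(1)$, for every value of $v$.

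Finally, add the sum of the components of $w_i$ to each $y_i$ and run the selection procedure. By Lemma A.4, it includes variable 1 with probability at most $1/4+o(1)$ under the null and at least $3/4-o(1)$ under the alternative. Repetition with fresh pairs and a majority vote solves CLWE in polynomial time. □
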